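\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\abar}{\bar a}
\newcommand{\ebar}{\bar e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\EXCL}{\mathrm{EXCL}}

\title{Sharp Inapproximability of User-Creator Matching\\ with Departures in Low Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content platform loses users who receive poor recommendations and creators who receive too small an audience. Huttenlocher, Li, Lyu, Ozdaglar and Siderius modeled both kinds of departures, and proved that long-term engagement is NP-hard to approximate within any constant factor when types have dimension $D\geq 6$. We strengthen this theorem in both the dimension and the factor, and show that the new bounds are sharp. If the number $K$ of recommendations per user is part of the input, approximation within $N^{1-\epsilon}$ is NP-hard already for $D=2$, where $N$ is the number of players. In this dimension we also give an $O(N)$-approximation, and an exact algorithm with $N^{O(K)}$ operations whose exponent has optimal order under the Exponential Time Hypothesis. For $D=3$, no approximation factor at all is achievable unless $\mathrm{P}=\mathrm{NP}$, even if each user receives two recommendations and each creator needs three users: it is NP-hard to tell a platform that can keep 99\% of its players from one that cannot keep anybody. Finally, we classify the problem for every fixed choice of the dimension, the number of recommendations and the audience threshold.
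\end{abstract}

\section{Introduction}

A content platform keeps its users by showing them material they like, and keeps its creators by finding them an audience. The two tasks draw on the same limited supply of recommendations, and a failure on one side spreads to the other. When a creator quits, some of her followers may be left with too little to watch. Once they quit too, other creators lose part of their audience.

\citet{HLLOS} introduced a model of this feedback. Users and creators have types, which are non-negative unit vectors in $\R^D$ for some $D\geq2$. A user stays as long as she receives $K$ recommendations, each with cosine similarity at least $\ebar$ to her type. A creator stays as long as she is recommended to at least $\abar$ users. The best long-term engagement is that of a \emph{maximum stable set}, the most valuable group of players whose constraints can be met simultaneously. The main hardness result of that paper (its Theorem~2) is that, for every fixed $D\geq 6$, a maximum stable set is NP-hard to compute or to approximate within any constant factor.

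That theorem leaves two questions. First, does the difficulty disappear when content has only two or three attributes? For $D=2$ all types lie on an arc, as in a left-to-right model of political taste, and one might expect such a market to be easy. Second, how bad can the difficulty be? The reduction behind the theorem has $K=1$. In that case a single creator with $\abar$ followers is already stable, so it is easy to keep some part of the market alive whenever this is possible.

Our first set of results concerns $D=2$. We show that when $K$ and $\abar$ are part of the input, the problem is NP-hard to approximate within $N^{1-\epsilon}$, where $N$ is the number of players (Theorem~\ref{thm:line}). Inapproximability therefore holds in every dimension that the model allows. The reduction forces the set of surviving creators to repeat periodically along the arc, so that a single choice can be tested many times. We match this bound with a $3N$-approximation and with an exact algorithm that is polynomial for each fixed $K$ (Theorem~\ref{thm:algs}).

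We then treat $K$ and $\abar$ as constants. By the exact algorithm, hardness now requires $D\geq3$. We show that for $D=3$ it is NP-hard to distinguish instances in which almost all players can be retained from instances in which nobody can (Theorem~\ref{thm:sphere}). This excludes every approximation ratio, including ratios that depend on the instance. The result holds for all $K,\abar\geq2$ except $K=\abar=2$. It fails for every other pair unless $\mathrm{P}=\mathrm{NP}$, as we show by classifying all fixed triples $(D,K,\abar)$ (Theorem~\ref{thm:classes}).

\subsection{Literature Review}

The closest work is \citet{HLLOS}, from which we take the model. In addition to the theorem above, its Appendix~B.3 proves NP-hardness for each fixed $K\geq3$ when $D\geq7$. We know of no later improvement of these results. The model extends that of \citet{Mladenov}, in which only creators depart and a constant-factor approximation exists.

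For $K=1$ and an arbitrary compatibility graph, the problem is a case of matching with lower quotas. \citet{Arulselvan} study that problem, and give reductions from independent set, a greedy approximation, and a dynamic program for bounded treewidth. For general $K$, it is a case of the weighted general factor problem, which is polynomial when no set of allowed degrees skips two consecutive values \citep{Cornuejols,DudyczPaluch,Kobayashi}. \citet{Gutin} prove parameterized hardness for general factors with degree sets of the form $\{0,r\}$ on one side. These hardness results do not require the graph to come from low-dimensional types.

The fact that finding any non-empty solution can be hard is familiar from regular subgraph problems. If $\abar=2$ and each creator appeals to exactly two users, stable sets are the $K$-regular subgraphs of a multigraph on the users, and \citet{Stewart} showed that detecting a cubic subgraph of a planar graph is NP-complete. Theorem~\ref{thm:sphere} establishes this phenomenon for three-dimensional types, for all pairs $(K,\abar)$ where it can occur, and with a gap of almost the whole market.

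Several of our tools are standard. We use orthogonal grid drawings \citep{Valiant,TamassiaTollis} in the way that \citet{CCJ} did for unit disk graphs, and we remove crossings with the classical arrangement of three exclusive-or gates \citep[see][]{McColl}. Our exact algorithm starts from a Monge exchange argument \citep[see][]{Burkard}. Dynamic programming on a line was used for the related $r$-gathering problem, where each user has a single facility, by \citet{AkagiNakano}.

\section{The Model of Content Recommendations}\label{sec:model}

\subsection{Types and Participation Constraints}

An instance has $U$ users and $C$ creators, and we write $N=U+C$. User $i$ has type $u_i$ and creator $j$ has type $c_j$, both unit vectors in $\R^D_{\geq0}$. Different players may have the same type. The instance also specifies integers $K,\abar\geq1$ and a threshold $\ebar\in[0,1]$.\footnote{The value $\abar=0$ gives the same optimum as $\abar=1$.} User $i$ is \emph{happy} with creator $j$ if $u_i^Tc_j\geq\ebar$. The \emph{potential audience} of a creator is the set of users who are happy with her.

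Players are listed one by one, and all coordinates and $\ebar$ are rational numbers written in binary. The types in our reductions are exact rational unit vectors.

\subsection{Stable Sets and the Platform's Objective}

\begin{definition}[Stable set]
A \emph{stable set} consists of a set of users and a set of creators, called \emph{retained}, together with recommendations $R$ such that:
\begin{itemize}
\item for each retained user $i$, $R(i)$ consists of exactly $K$ retained creators, and $i$ is happy with all of them;
\item each retained creator belongs to $R(i)$ for at least $\abar$ retained users $i$.
\end{itemize}
We put $R(i)=\emptyset$ for all other users. The \emph{engagement} of the stable set is $\sum_i\sum_{j\in R(i)}u_i^Tc_j$, and $\OPT$ is the largest engagement of a stable set.
\end{definition}

The empty set is stable, and $0\leq\OPT\leq KU$. In the dynamic version of the model, recommendations are made repeatedly and a player leaves for good as soon as her constraint fails. The best long-run average engagement then equals $\OPT$ \citep[Proposition~1]{HLLOS}, so we work only with stable sets. An \emph{$\alpha$-approximation} is a stable set with engagement at least $\OPT/\alpha$. Appending a zero coordinate to all types changes no inner product, so hardness in one dimension implies hardness in all higher ones.

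\subsection{Example}

\begin{example}\label{ex:ring}
Let $K=2$ and $\abar=3$. Arrange four creators in a ring. In the four gaps, place groups of $1$, $2$, $1$ and $2$ users, each happy only with the two neighboring creators. Every user needs both of her creators, and every creator needs her entire potential audience. Retaining one player thus forces the platform to retain the next group in both directions, and the only stable sets are the empty set and the whole ring. Chains of this kind will serve as wires in Section~\ref{sec:three}.
\end{example}

\section{Two-Dimensional Types}\label{sec:two}

In this section $K$, $\abar$ and $\ebar$ are part of the input. We first state the hardness result, and then give algorithms showing that it is essentially tight.

\subsection{Hardness of Approximation}

\begin{theorem}[Inapproximability in every dimension]\label{thm:line}
Fix $D\geq2$ and $\epsilon\in(0,1)$. Finding an $N^{1-\epsilon}$-approximation on instances of dimension $D$ is NP-hard. Moreover, unless the Exponential Time Hypothesis fails, no algorithm finds one in time $f(K)\,L^{o(K)}$, where $L$ is the input length and $f$ is any computable function.
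\end{theorem}

The reduction of \citet{HLLOS} makes the happy pairs coincide with the vertex-edge incidences of a graph. This is impossible on an arc, where each user is happy with an interval of creators. We instead let one graph vertex correspond to an entire residue class of creators.

We sketch the proof. Given an $n$-vertex graph, we place a long row of equally spaced creators, and give every window of $n$ consecutive creators a large group of users. Away from the ends of the row, each creator needs all but at most two members of her potential audience. It follows that each window there contains either no retained creator or exactly $K$ of them. By sliding the window, we see that either the whole interior of the row is lost, or the retained creators in it form $K$ residue classes modulo $n$. For each edge $\{p,q\}$, we arrange that one creator of class $p$ depends on a user who can stay only if class $q$ is absent. The interior can then survive exactly when the graph has an independent set of size $K$. The full proof is in Appendix~\ref{app:line}.

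\subsection{Algorithms}

\begin{theorem}[Algorithms for $D=2$]\label{thm:algs}
On instances with $D=2$:
\begin{enumerate}[(a)]
\item a maximum stable set can be found with $N^{O(K)}$ arithmetic operations, on numbers of length polynomial in the input;
\item a $3U$-approximation can be found in polynomial time, for arbitrary $K$.
\end{enumerate}
\end{theorem}

Part (a) shows that Theorem~\ref{thm:line} needs unbounded $K$ when $D=2$, and that its bound on the running time has the right order in the exponent. Part (b) shows that the exponent of $N$ in its approximation factor cannot exceed $1$.

For part (a), we sort the players by angle. An exchange argument gives an optimal solution in which, at any point of the order, at most $4K-3$ creators have users on both sides of that point. A dynamic program only needs to remember those creators. For part (b), we show that some block of $K$ consecutive creators is stable by itself and has engagement at least $\OPT/(3U)$. Both proofs are in Appendix~\ref{app:algs}.

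\section{Three-Dimensional Types}\label{sec:three}

We now fix $K$ and $\abar$. The problem is then polynomial for $D=2$, and we show that one more attribute can make it impossible to approximate.

\subsection{Hardness of Retaining Any Player}

\begin{theorem}[Almost everybody or nobody]\label{thm:sphere}
Fix $D\geq3$, $\delta\in(0,1)$, and integers $K,\abar\geq2$ with $(K,\abar)\neq(2,2)$. On instances with these values of $D$, $K$ and $\abar$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item some stable set retains at least $(1-\delta)U$ users and $(1-\delta)C$ creators, and has engagement at least $(1-\delta)KU$;
\item the only stable set is the empty set.
\end{itemize}
Consequently, deciding whether $\OPT>0$ is NP-complete, and no polynomial-time algorithm achieves a finite approximation ratio on all instances unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

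The gap covers almost the entire range $[0,KU]$ of possible values. One cannot take $\delta=0$, because deciding whether \emph{all} players can be retained is a flow problem with lower bounds.

The proof turns a formula into a planar circuit with Boolean values on its wires. Setting every wire to $0$ is always valid, and another valid assignment exists only if the formula is satisfiable. Each wire becomes a chain of players as in Example~\ref{ex:ring}. Most gates become single users, who enforce that the number of retained creators around them is $0$ or $K$. Finally, we stretch one wire that has value $1$ in every non-zero assignment until it contains almost all players. Appendix~\ref{app:sphere} gives the details.

\subsection{Classification of All Fixed Parameters}

\begin{theorem}[Classification]\label{thm:classes}
Fix $D\geq2$ and $K,\abar\geq1$.
\begin{enumerate}[(a)]
\item If $D=2$, or $\abar=1$, or $\abar=2$ and $K\leq2$, a maximum stable set can be found in polynomial time.
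\item If $D\geq3$, $K=1$ and $\abar\geq3$, the problem is NP-hard, but a $(2\abar-1)$-approximation can be found in polynomial time.
\item In all other cases, deciding whether $\OPT>0$ is NP-complete.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, none of the conditions on $D$, $K$ and $\abar$ in Theorem~\ref{thm:sphere} can be relaxed. The case $\abar=2$ of part (a) is an application of known general factor algorithms. The approximation in part (b) is the usual greedy algorithm for set packing, and we make no attempt to optimize its ratio. The proof is in Appendix~\ref{app:classes}.

\subsection{Fixed User Constraints}

Our reductions choose $\ebar$ close to $1$. With one additional dimension, the threshold can be prescribed in advance (see Appendix~\ref{app:fixed}).

\begin{corollary}[Fixed threshold]\label{cor:fixed}
Fix any rational $\ebar\in(0,1)$. On instances with this threshold, Theorem~\ref{thm:line} holds for $D\geq3$. Theorem~\ref{thm:sphere} holds for $D\geq4$, with $(1-\delta)\ebar KU$ as the engagement in its first case.
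\end{corollary}

\section{Conclusion and Future Work}

We determined the dimension at which engagement maximization with two-sided departures becomes inapproximable. It is two if the number of recommendations is part of the input. For a fixed number $K\geq2$ it is three, and there the platform cannot even decide efficiently whether anybody can be retained. The following questions remain open.

\begin{itemize}
\item For $K=1$ and unbounded $\abar$, is there a constant-factor approximation when $D\in\{3,4,5\}$? The problem is polynomial for $D=2$ and NP-hard for $D=3$, while constant factors are excluded for $D=6$ by \citet{HLLOS}.
\item Is the additional dimension in Corollary~\ref{cor:fixed} necessary?
\item Our reductions rely on creators who have almost no audience to spare. Which guarantees become possible in low dimensions if an algorithm may fall short of $\abar$ by a constant factor?
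\end{itemize}

\appendix

\section{Proofs for Two-Dimensional Types}

When $D=2$, each type is $(\cos x,\sin x)$ for an angle $x\in[0,\pi/2]$. A user is happy with a creator if and only if their angles differ by at most $d:=\arccos\ebar$.

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

Let $G$ be a simple graph with vertices $0,\dots,n-1$ and edges $\{p_e,q_e\}$ for $e=1,\dots,m$, where $m\geq1$. Let $2\leq k\leq n$. Deciding whether $G$ has an independent set of size $k$ is NP-hard. Unless the Exponential Time Hypothesis fails, it cannot be done in time $f(k)n^{o(k)}$ for any computable $f$ \citep{Chen}.

\subsubsection{Constructing the Instance}

Set
\[
K=k,\qquad M=2K+3,\qquad \abar=nM+1,\qquad C=(20n)^{2\lceil1/\epsilon\rceil}.
\]
Note that $7\leq M\leq4n$ and $C\geq(20n)^4$. The creators are $1,\dots,C$, and the \emph{class} of creator $j$ is $j\bmod n$. A \emph{window} is a set of $n$ consecutive creators. Creators $n+1,\dots,C-n$ are \emph{interior}, and a window is interior if all its members are.

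The \emph{checker} of edge $e$ is the creator $j_e=3ne+p_e$, whose class is $p_e$. Removing the checkers splits $\{1,\dots,C\}$ into runs of at least $2n$ consecutive creators.

We describe each user by the interval of creators that she is happy with. There are four kinds of users.
\begin{itemize}
\item \emph{Base users.} Every window is the interval of $M$ base users.
\item \emph{Anchors.} The first window and the last window are each the interval of $\abar$ anchors.
\item \emph{Helpers.} Fill each run from the left with as many disjoint consecutive windows as fit. If creators are left over, add the window that ends at the right end of the run. Each chosen window is the interval of one helper. A checker lies in no helper's interval, and every other creator lies in one or two.
\item \emph{Probes.} Each edge $e$ has one probe. Her interval consists of the $n-1$ creators strictly between the two nearest creators of class $q_e$ on either side of $j_e$.
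\end{itemize}
The interval of the probe of $e$ contains $j_e$, and contains exactly one creator of every class other than $q_e$. It lies within distance $n-2$ of $j_e$. Hence the probes' intervals are pairwise disjoint and consist of interior creators.

\begin{lemma}[Type vectors]\label{lem:arc}
These intervals are realized by rational types in dimension $2$ and a rational threshold $\ebar>1/2$, computable in polynomial time.
\end{lemma}

\begin{proof}
Take an integer $Q\geq4C$ and let $\theta=2\arctan(1/Q)$, so that $2C\theta<1$. Put creator $j$ at angle $2j\theta$, put a user with interval $[l,r]$ at angle $(l+r)\theta$, and let $\ebar=\cos((n-1)\theta)>\cos1>1/2$. For an integer $0\leq s\leq2C$, the numbers $\cos s\theta$ and $\sin s\theta$ are the real and imaginary parts of $((Q+\mathrm{i})/(Q-\mathrm{i}))^s$. They are therefore rational, with $O(C\log Q)$ bits.

The user is happy with creator $j$ if and only if $|2j-l-r|\leq n-1$. On the other hand, $j\in[l,r]$ if and only if $|2j-l-r|\leq r-l$. For a window, $r-l=n-1$ and the two conditions are identical. For a probe, $r-l=n-2$, and they are equivalent because $2j-l-r$ has the parity of $r-l$.
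\end{proof}

An interior creator lies in exactly $n$ windows and in no anchor's interval. Her potential audience therefore has size at most $nM+3=\abar+2$. The potential audience of checker $j_e$ has size exactly $\abar$: it consists of $nM$ base users and the probe of $e$.

\subsubsection{Proof of Correctness}

\begin{lemma}[Independent sets $\implies$ large stable sets]\label{lem:yes}
If $G$ has an independent set of size $K$, then $\OPT\geq KMC/4$.
\end{lemma}

\begin{proof}
Let $I$ be such a set. Retain the creators whose class is in $I$, all base users, anchors and helpers, and the probes of the edges $e$ with $q_e\notin I$. The interval of each retained user contains exactly $K$ retained creators, and we recommend all of them to her.

A retained creator who is not interior receives $\abar$ anchors. An interior one who is not a checker receives $nM$ base users and at least one helper. If checker $j_e$ is retained, then $p_e\in I$ and so $q_e\notin I$. She then receives $nM$ base users and the probe of $e$. The set is thus stable, and its base users alone contribute at least $\ebar KM(C-n+1)\geq KMC/4$.
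\end{proof}

\begin{lemma}[Periodicity]\label{lem:periodic}
If a stable set retains an interior creator, then there is a set $I$ of exactly $K$ classes such that an interior creator is retained if and only if her class is in $I$.
\end{lemma}

\begin{proof}
Suppose an interior window contains $s\geq1$ retained creators. Each of them is recommended to all but at most two members of her potential audience, and hence to at least $M-2$ of the $M$ base users of this window. In particular, one of these users is retained, so $s\geq K$. These users receive at most $KM$ recommendations in total, so $s(M-2)\leq KM$. Since $(K+1)(M-2)=KM+1$, we get $s=K$.

Every interior window thus contains $0$ or $K$ retained creators. The counts of two consecutive windows differ by at most $1$, and $K\geq2$, so all interior windows have the same count. By assumption this count is $K$. Whenever $j$ and $j+n$ are both interior, comparing the windows $[j,j+n-1]$ and $[j+1,j+n]$ shows that $j$ is retained if and only if $j+n$ is.
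\end{proof}

\begin{lemma}[Large stable sets $\implies$ independent sets]\label{lem:no}
If $G$ has no independent set of size $K$, then $\OPT\leq5nKM$.
\end{lemma}

\begin{proof}
Suppose a stable set retains an interior creator, and take $I$ from Lemma~\ref{lem:periodic}. Since $I$ is not independent, some edge $e$ has $p_e,q_e\in I$. Checker $j_e$ is retained and needs her whole potential audience, so the probe of $e$ is retained. But that probe's interval contains only $K-1$ retained creators, a contradiction.

Hence every retained user is happy with a creator in the first or last window. Each of these two windows meets the intervals of $nM$ base users, $\abar$ anchors, at most $2n$ helpers and no probe. At most $4nM+4n+2\leq5nM$ users are therefore retained, and each contributes at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
There are $C$ creators, at most $CM$ base users, at most $C$ helpers, and $2\abar+m\leq C$ anchors and probes. So $N\leq CM+3C\leq8nC$. If $G$ has an independent set of size $k$, then by Lemma~\ref{lem:yes} and $C^\epsilon\geq400n^2$, any $N^{1-\epsilon}$-approximation has engagement at least
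\[
\frac{KMC}{4N^{1-\epsilon}}\geq\frac{KMC^{\epsilon}}{32n}>5nKM .
\]
Otherwise its engagement is at most $5nKM$ by Lemma~\ref{lem:no}. Such an approximation therefore decides the independent set instance. For fixed $\epsilon$ the reduction takes time polynomial in $n$, and it has $K=k$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algs}}\label{app:algs}

Number the users and the creators so that their angles satisfy $x_1\leq\dots\leq x_U$ and $y_1\leq\dots\leq y_C$. We may assume $\abar\leq U$ and $K\leq C$, since otherwise only the empty set is stable.

\subsubsection{The Exact Algorithm}

Given recommendations $R$, call a creator \emph{pending after $i$} if she is recommended both to a user with index at most $i$ and to a user with index greater than $i$.

\begin{lemma}[Few pending creators]\label{lem:pending}
In some maximum stable set, at most $4K-3$ creators are pending after $i$, for every $i$.
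\end{lemma}

\begin{proof}
Among the maximum stable sets, choose one that maximizes $\sum_i\sum_{j\in R(i)}ij$. We claim that for users $a<b$ and creators $j<j'$,
\begin{equation}\label{eq:uncross}
j'\in R(a)\text{ and }j\in R(b)\quad\implies\quad j\in R(a)\text{ or }j'\in R(b).
\end{equation}
If this fails, replace $j'$ by $j$ in $R(a)$, and $j$ by $j'$ in $R(b)$. Every player keeps the same number of partners. The new pairs are happy, because $x_a-y_j$ and $x_b-y_{j'}$ both lie between $x_a-y_{j'}\geq-d$ and $x_b-y_j\leq d$. Engagement changes by $(u_b-u_a)^T(c_{j'}-c_j)$. This is non-negative, since both vectors have a non-positive first coordinate and a non-negative second coordinate. The tie-breaking sum increases by $(b-a)(j'-j)>0$, a contradiction.

Let $P$ be the set of creators pending after $i$. For each $j\in P$, choose users $a_j\leq i<b_j$ to whom $j$ is recommended. For $j<j'$ in $P$, \eqref{eq:uncross} gives $j\in R(a_{j'})$ or $j'\in R(b_j)$. For a fixed $j'$, the first alternative holds for at most $K-1$ values of $j$. For a fixed $j$, the second holds for at most $K-1$ values of $j'$. Thus $\binom{|P|}{2}\leq2(K-1)|P|$, which gives $|P|\leq4K-3$.
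\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algs}(a)]
A \emph{state} gives each creator a counter in $\{0,\dots,\abar\}$, with at most $4K-3$ counters non-zero. A \emph{transition for user $i$} leads from a state to a state as follows. Choose $R(i)$ to be either empty or a set of $K$ creators with whom $i$ is happy. For each $j\in R(i)$, increase the counter of $j$ by one unless it is already $\abar$. Then, for each $j\in R(i)$ whose counter equals $\abar$, optionally reset it to $0$. The reward of the transition is $\sum_{j\in R(i)}u_i^Tc_j$.

Consider sequences of transitions for users $1,\dots,U$ that start and end in the all-zero state. In such a sequence, every creator who is recommended at all must be reset, so she is recommended at least $\abar$ times. The sequence thus defines a stable set whose engagement is its total reward. Conversely, the stable set of Lemma~\ref{lem:pending} defines such a sequence if we reset each creator at her last user, because the non-zero counters after user $i$ are then those of the creators pending after $i$.

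There are at most $(C\abar+1)^{4K-3}$ states, and at most $(2C)^K+1$ transitions for each state and user. Dynamic programming finds a sequence of maximum reward with $N^{O(K)}$ operations. Every stored reward is a sum of at most $KU$ inner products of input vectors.
\end{proof}

\subsubsection{The Approximation Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:algs}(b)]
A \emph{biclique} $(A,B)$ consists of at least $\abar$ users $A$ and exactly $K$ creators $B$ such that all pairs between them are happy. It is a stable set with $R(i)=B$ for $i\in A$. For each block of $K$ consecutive creators, the algorithm collects all users who are happy with the entire block. It returns the best biclique found in this way, or the empty set if there is none. Let $\beta$ be the engagement of the output.

We first claim that for every biclique $(A,B)$ and every $i\in A$,
\begin{equation}\label{eq:beta}
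\beta\geq\sum_{j\in B}u_i^Tc_j .
\end{equation}
Indeed, all users in $A$ are happy with all creators in $[\min B,\max B]$. The sequence $u_i^Tc_j$ is unimodal in $j$, so its $K$ largest values on this interval are attained on a block of consecutive creators. The algorithm examines that block and collects at least the users in $A$.

Fix a maximum stable set, which we may assume to be non-empty. Let $x$ and $y$ be the angles of its first user and its first creator. That user has $K$ creators, so the first $K$ retained creators have angles in $[y,x+d]$. That creator has at least $\abar$ users, so the first $\abar$ retained users have angles in $[x,y+d]$. Any two angles from these respective intervals differ by at most $d$. These players therefore form a biclique, which we call the left biclique. Symmetrically, the last $\abar$ retained users and the last $K$ retained creators form the right biclique. Since $\OPT\leq KU$, it suffices to show that $\beta\geq K/3$ or $\beta\geq\OPT/U$.

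If $\ebar\geq1/3$, then \eqref{eq:beta} applied to the left biclique gives $\beta\geq K/3$. Assume now that $\ebar<1/3$, so that $d>\pi/4$.

Suppose the first retained user has angle at most $\pi/4$ and the last has angle at least $\pi/4$. Either at least half of the first $K$ retained creators have angle at most $\pi/4$, or at least half of the last $K$ have angle at least $\pi/4$. Applying \eqref{eq:beta} to the first user in the left biclique, or to the last user in the right biclique, gives $\beta\geq(K/2)\cos(\pi/4)>K/3$.

Otherwise, by symmetry, all retained users have angle below $\pi/4$. Let $A$ be the set of users to whom the last retained creator is recommended. For $i\in A$ and any retained creator $j$, we have $y_j-x_i\leq d$ and $x_i-y_j<\pi/4<d$. So the users in $A$ are happy with every retained creator. Some user $i^*$ contributes at least $\OPT/U$ to the maximum stable set, and $(A\cup\{i^*\},R(i^*))$ is a biclique. By \eqref{eq:beta}, $\beta\geq\OPT/U$.
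\end{proof}

\section{Proofs for Three-Dimensional Types}

\subsection{Proof of Theorem~\ref{thm:sphere}}\label{app:sphere}

We reduce from \textsc{Positive 1-in-3 SAT}, which is NP-complete \citep{Schaefer}. A formula is a list of clauses, each a set of three Boolean variables. It is \emph{satisfiable} if some assignment makes exactly one variable true in each clause. We may assume that there are at least three clauses and that every variable occurs in one.

\subsubsection{From Formulas to Planar Circuits}

\begin{definition}[Circuit]
A \emph{circuit} is a loopless multigraph of maximum degree at most $4$, whose vertices are called gates and whose edges are called wires. Each end of each wire has a \emph{label} in $\{1,\dots,K-1\}$, and the two labels of a wire are equal or sum to $K$. Each gate is either a \emph{sum gate} or a \emph{copy gate}, and copy gates have degree $3$. An assignment of values in $\{0,1\}$ to the wires is \emph{valid} if:
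\begin{itemize}
\item at each sum gate, the labels at that gate of the incident wires of value $1$ add up to $0$ or $K$;
\item at each copy gate, the three incident wires have the same value.
\end{itemize}
\end{definition}

\begin{lemma}[Planar circuits]\label{lem:circuit}
Fix $K\geq2$. From a formula one can compute in polynomial time a planar circuit with a distinguished wire $w^*$ such that:
\begin{enumerate}[(i)]
\item if the formula is satisfiable, some valid assignment gives $w^*$ the value $1$;
\item otherwise, the all-zero assignment is the only valid one;
\item if $K\geq3$, the circuit has no copy gates.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h=1$ if $K=2$ and $h=2$ if $K\geq3$, so that $0<h<K$. Until Step~3, all labels are $h$ or $K-h$, so the condition on the two labels of a wire holds automatically. All labels at copy gates are $K-h$.

We use two kinds of sum gates. The gate $\ADD(x;y,z)$ has labels $K-h$, $h$ and $h$ on wires with values $x$, $y$ and $z$. If $x=1$, its condition is $y+z=1$. If $x=0$, its condition is that $y=z=0$, or that $y=z=1$ and $K=2h$. It therefore expresses the integer equation $x=y+z$ if $K\neq2h$, and the equation $x=y\oplus z$ (addition modulo $2$) if $K=2h$.

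The gate $\EXCL(y,z)$ has four wires. Two of them, with labels $h$ and $K-h$, will be forced to have the same value $y$. The other two, also with labels $h$ and $K-h$, will be forced to have the same value $z$. Its condition is then $Ky+Kz\in\{0,K\}$, that is, $y+z\leq1$. For every $K$, the gates $\ADD(x;y,z)$ and $\EXCL(y,z)$ together express $x=y+z$.

\smallskip\noindent\emph{Step 1: a circuit that need not be planar.}
Introduce one new variable $r$. For each clause $\{a,b,c\}$, introduce a new variable $t$ and the four gates
\[
\ADD(t;a,b),\qquad\EXCL(a,b),\qquad\ADD(r;t,c),\qquad\EXCL(t,c).
\]
Each variable is needed at some number $q\geq3$ of wire ends. Join these ends by a tree whose $q-2$ internal vertices are copy gates, which forces them to have the same value. Valid assignments now correspond to the Boolean solutions of the equations $t=a+b$ and $r=t+c$ over all clauses. If $r=0$, all variables are $0$. A solution with $r=1$ exists if and only if the formula is satisfiable. So (i) and (ii) hold, with $w^*$ any wire in the tree of $r$.

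\smallskip\noindent\emph{Step 2: removing crossings.}
A \emph{parity gadget} is a planar piece of circuit with three outgoing wires. It allows exactly the value triples of even sum on these wires, and each such triple determines the values of its internal wires. If $K=2h$, one $\ADD$ gate is a parity gadget. If $K\neq2h$, take a triangle of gates
\[
\ADD(x;p,q),\qquad\ADD(y;q,s),\qquad\ADD(z;s,p)
\]
with internal wires $p,q,s$. At most one of $p,q,s$ can be $1$. The four possibilities give exactly the four triples $(x,y,z)$ of even sum.

Next, arrange copy gates $A,B,S$ and parity gadgets $X_0,X_1,X_2$ in a hexagon, in the cyclic order $A,X_0,B,X_1,S,X_2$. Add the chord $X_0S$ inside the hexagon. The third wires of $A,B,X_1,X_2$ point outwards. If the outer wires of $A$ and $B$ have values $a$ and $b$, then the chord has value $a\oplus b$. The outer wire of $X_1$ has value $b\oplus(a\oplus b)=a$, and that of $X_2$ has value $a\oplus(a\oplus b)=b$. Each pair $(a,b)$ extends in exactly one way, and the outer values in cyclic order are $a,b,a,b$. The hexagon thus acts as a crossing of two wires.

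Draw the circuit of Step~1 in the plane in general position, with polynomially many crossings, each between two different wires. Replace each crossing by a hexagon. If $w^*$ is cut into pieces, let $w^*$ denote one of them. The new circuit is planar. Its valid assignments correspond bijectively to those of the old circuit, and the correspondence preserves the all-zero assignment and the value of $w^*$.

\smallskip\noindent\emph{Step 3: removing copy gates when $K\geq3$.}
Replace each copy gate by a triangle of sum gates. Each new gate has label $1$ on its two triangle wires, and label $K-2=K-h$ on one of the three original wires. These three labels are positive and sum to $K$, so the gate forces its three wires to be equal. The triangle therefore acts as a copy gate. Planarity, the condition on labels, and properties (i) and (ii) are all preserved.
\end{proof}

\subsubsection{Constructing Type Vectors and User Constraints}

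We use the following result \citep{Valiant,TamassiaTollis}. For a simple planar graph of maximum degree at most $4$, one can compute in polynomial time a planar drawing on an integer grid of polynomial size, in which vertices are grid points and edges are paths along grid lines. It extends to loopless multigraphs by first subdividing each edge.

\begin{lemma}[Layout]\label{lem:layout}
Let $H$ be a loopless planar multigraph of maximum degree at most $4$. Suppose we are given a residue $\rho(e)$ modulo $4$ for each edge $e$, an edge $e^*$, and an integer $T\geq1$. In time polynomial in $|H|$ and $T$, one can compute a subdivision of $H$ whose vertices, called \emph{sites}, are distinct points of a polynomial-size grid $\{0,\dots,W\}^2$, such that:
\begin{enumerate}[(i)]
\item the path replacing $e$ has length at least $9$ and congruent to $\rho(e)$ modulo $4$;
\item adjacent sites are at distance at most $4$, and distinct non-adjacent sites are at distance at least $\sqrt{18}$;
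\item the path replacing $e^*$ is at least $T$ times as long as all other paths together.
\end{enumerate}
Here the length of a path is its number of edges.
\end{lemma}

\begin{proof}
Take a grid drawing of $H$ with $S$ unit segments in total, and scale it by $\Lambda=4TS+4$. In suitable coordinates, $e^*$ contains the segment from $(0,0)$ to $(\Lambda,0)$, and the open square $(0,\Lambda)^2$ contains no part of the drawing. For $x=1,3,\dots,\Lambda-3$, replace the unit segment from $(x,0)$ to $(x+1,0)$ by the detour through $(x,\Lambda-1)$ and $(x+1,\Lambda-1)$. The result is a planar grid drawing in which $e^*$ has at least $(\Lambda-1)(\Lambda-2)$ unit segments, and the other edges have at most $\Lambda S$ in total.

Scale this drawing by $36$ and translate it into the non-negative quadrant. Since
\[
36=9\cdot4=6\cdot4+4\cdot3=3\cdot4+8\cdot3=12\cdot3,
\]
each scaled unit segment can be cut into $9$, $10$, $11$ or $12$ steps of length $3$ or $4$. Cut all segments in this way, using one segment of each edge to obtain the required residue. The sites are the vertices of $H$ and the endpoints of the steps. This gives (i). Property (iii) follows from
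\[
9(\Lambda-1)(\Lambda-2)\geq3\Lambda(\Lambda-4)=12T\Lambda S .
\]

For (ii), consider two distinct non-adjacent sites. If they lie on a common segment, their distance is at least $6$. If not, but they lie on two segments with a common endpoint, then each is at distance at least $3$ from that endpoint. The segments are perpendicular or collinear, so the sites are at distance at least $\sqrt{18}$. In all other cases their distance is at least $36$.
\end{proof}

\begin{lemma}[Type vectors]\label{lem:types}
Let $Q\geq10W$ be an integer. For $p\in\{0,\dots,W\}^2$, put $z=p/Q$ and
\[
\sigma(p)=\frac{\left(2z_1,\;2z_2,\;1-\lVert z\rVert^2\right)}{1+\lVert z\rVert^2}.
\]
Then $\sigma(p)$ is a rational unit vector in $\R^3_{\geq0}$. If $\lVert p-p'\rVert\leq4$, then $\sigma(p)^T\sigma(p')\geq1-32/Q^2$. If $\lVert p-p'\rVert\geq\sqrt{18}$, then $\sigma(p)^T\sigma(p')\leq1-34/Q^2$.
\end{lemma}

\begin{proof}
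The map is an inverse stereographic projection, and $\lVert z\rVert^2\leq0.02$. This gives the first claim. With $z'=p'/Q$, direct expansion gives
\[
1-\sigma(p)^T\sigma(p')=\frac{2\lVert p-p'\rVert^2}{Q^2\,(1+\lVert z\rVert^2)(1+\lVert z'\rVert^2)} .
\]
Both bounds follow, since $36/1.02^2>34$.
\end{proof}

From now on, a player placed at site $p$ has type $\sigma(p)$, and $\ebar=1-33/Q^2$. By Lemmas~\ref{lem:layout} and~\ref{lem:types}, \emph{a user is happy with a creator if and only if their sites are equal or adjacent}. Increasing $Q$ makes $\ebar$ as close to $1$ as we wish.

\subsubsection{Placing the Players}

Apply Lemma~\ref{lem:layout} to the circuit of Lemma~\ref{lem:circuit}, with $e^*=w^*$ and $T=\lceil8\max\{K,\abar\}/\delta\rceil$. A wire between a sum gate and a copy gate gets residue $1$. Any other wire gets residue $2$ if its labels are equal, and residue $0$ if they are not. Declare sum gates to be \emph{user sites} and copy gates to be \emph{creator sites}. By the choice of residues, this extends so that user sites and creator sites alternate along every path. Sites that are not gates are called \emph{inner}.

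\smallskip\noindent\textbf{Creators.} If $K=2$, place one creator at each creator site. If $K\geq3$, every wire joins two sum gates. Starting from an end with label $g$, place $g,K-g,g,\dots$ creators at the successive creator sites of its path. The number of these sites is odd if the two labels are equal, and even otherwise, so the last number placed is the label at the other end.

\smallskip\noindent\textbf{Users.} Place one user at each sum gate. At the three sites adjacent to a copy gate, place $1$, $1$ and $\abar-2$ users. Copy gates occur only if $K=2$, and then $\abar\geq3$, so these numbers are positive. Place $\abar-1$ users at every other user site.

\smallskip
The construction has the following properties. For \ref{p:creator} and \ref{p:sum}, we use that every path has length at least $9$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:user} The two neighbors of an inner user site are non-empty and hold exactly $K$ creators in total.
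\item\label{p:creator} The two neighbors of an inner creator site hold at most $\abar-1$ users each, and at least $\abar$ users in total.
\item\label{p:sum} If a wire has label $g$ at a sum gate, then the next site on its path holds $g$ creators. Each of them has a potential audience of size exactly $\abar$, which includes the user at the gate.
\item\label{p:copy} The three neighbors of a copy gate are non-empty and hold exactly $\abar$ users in total.
\end{enumerate}

\subsubsection{Proof of Correctness}

\begin{lemma}[Valid assignments $\implies$ stable sets]\label{lem:complete}
For any valid assignment, the players on the paths of the wires of value $1$, including their endpoints, form a stable set.
\end{lemma}

\begin{proof}
Recommend to each retained user all retained creators with whom she is happy. An inner user receives $K$ creators by \ref{p:user}. By \ref{p:sum}, the number received by a retained user at a sum gate is the sum of the labels of the wires of value $1$ at that gate. This sum is positive, so it equals $K$ by validity. An inner creator receives at least $\abar$ users by \ref{p:creator}. If the creator at a copy gate is retained, all three of its wires have value $1$, and she receives $\abar$ users by \ref{p:copy}.
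\end{proof}

\begin{lemma}[Stable sets $\implies$ valid assignments]\label{lem:sound}
If there is a non-empty stable set, then the circuit has a non-zero valid assignment.
\end{lemma}

\begin{proof}
Call a site \emph{live} if it holds a retained player. If an inner user site is live, then by \ref{p:user} all creators at both of its neighbors are retained. If an inner creator site is live, then by \ref{p:creator} both of its neighbors are live. So if one inner site of a path is live, then all sites of that path are live, including its endpoints. In that case all creators at its inner sites are retained, since each inner creator site is adjacent to an inner user site.

Give a wire the value $1$ if its inner sites are live, and $0$ otherwise. A non-empty stable set contains a user and a creator at adjacent sites, at least one of which is inner. Hence some wire has value $1$.

Consider the user at a sum gate. By \ref{p:sum}, every retained creator at a neighboring site needs her entire potential audience, and so is recommended to this user. The number of creators recommended to the user therefore equals the sum of the labels of the wires of value $1$ at the gate. This number is $0$ or $K$.

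Finally, suppose that a wire at a copy gate has value $1$. Then the creator at the gate is retained. By \ref{p:copy} all three neighboring sites are live, so all three wires have value $1$. The assignment is thus valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Choose $Q$ so that $\ebar\geq1-\delta/2$. The construction takes polynomial time. If the formula is not satisfiable, only the empty set is stable, by Lemmas~\ref{lem:circuit} and~\ref{lem:sound}.

If the formula is satisfiable, Lemmas~\ref{lem:circuit} and~\ref{lem:complete} give a stable set that contains all players on the path of $w^*$. Let $\ell$ be the length of this path. It holds at least $\ell/2$ users and at least $\ell/2$ creators. There are at most $2\ell/T$ other sites, each with at most $\max\{K,\abar\}$ players. The fraction of users who are not retained is therefore at most $4\max\{K,\abar\}/T\leq\delta/2$, and the same holds for creators. The engagement is at least $\ebar K(1-\delta/2)U\geq(1-\delta)KU$.

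Deciding whether $\OPT>0$ is in NP, since a stable set of positive engagement is a certificate. An algorithm with a finite approximation ratio returns positive engagement exactly when $\OPT>0$, so it would distinguish the two cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classes}}\label{app:classes}

\begin{proof}
\emph{Part (a).} The case $D=2$ is Theorem~\ref{thm:algs}(a). If $\abar=1$, it is optimal to retain each user who is happy with at least $K$ creators and to recommend her $K$ best ones.

For the remaining case we use the weighted general factor theorem (\citealp{DudyczPaluch}; \citealp[Section~6]{Kobayashi}). Suppose we are given a graph with integer edge weights, and for each vertex a set of allowed degrees in which successive elements differ by at most $2$. Then a maximum-weight edge set with allowed degrees can be found in polynomial time. Apply this to the bipartite graph of happy pairs, with the weights $u_i^Tc_j$ multiplied by a common denominator. Allow the degrees $\{0,K\}$ for users and $\{0\}\cup\{2,\dots,U\}$ for creators. For $\abar=2$ the feasible edge sets are exactly the stable sets, and for $K\leq2$ the hypothesis holds.

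\smallskip\noindent\emph{Part (b), hardness.} Computing the independence number $\alpha(G)$ of a planar graph $G$ of maximum degree at most $3$ is NP-hard \citep{GareyJohnson}. Apply Lemma~\ref{lem:layout} to $G$ with all residues equal to $2$, any edge $e^*$, and $T=1$. Write the length of the path of $e$ as $4s_e+2$.

At each original vertex $v$, place one creator and $\abar-\deg(v)\geq0$ users. Along each path, place one creator at each of the $2s_e$ inner sites in even position. Place $1,\abar-1,1,\dots,\abar-1,1$ users at the $2s_e+1$ sites in odd position. Use the types of Lemma~\ref{lem:types}, with $Q$ large enough that $\ebar>1-1/C$.

Every creator has a potential audience of size exactly $\abar$. Since $K=1$, a set of creators can be retained if and only if their potential audiences are pairwise disjoint. These sets are the independent sets of the graph $G'$ obtained from $G$ by inserting $2s_e$ vertices into each edge $e$. Inserting two vertices into an edge raises the independence number by exactly one \citep{Poljak}, so $\alpha(G')=\alpha(G)+\sum_es_e$. Each retained creator contributes between $\ebar\abar$ and $\abar$, and $\alpha(G')\leq C$. Hence
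\[
\alpha(G')-1<\ebar\,\alpha(G')\leq\OPT/\abar\leq\alpha(G'),
\]
and $\OPT$ determines $\alpha(G)$.

\smallskip\noindent\emph{Part (b), approximation.} A \emph{star} is a creator together with between $\abar$ and $2\abar-1$ users who are happy with her. Repeatedly choose a star of maximum engagement among those whose users are all unused, allowing creators to be chosen more than once. Such a star can be found by sorting each creator's unused potential audience. The chosen stars form a stable set.

A maximum stable set can be split into stars with disjoint sets of users. Each of these shares a user with some chosen star, and the first such chosen star has at least as much engagement. A chosen star shares users with at most $2\abar-1$ of them. The output is thus a $(2\abar-1)$-approximation.

\smallskip\noindent\emph{Part (c).} The remaining triples have $D\geq3$, $K,\abar\geq2$ and $(K,\abar)\neq(2,2)$, so Theorem~\ref{thm:sphere} applies.
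\end{proof}

\subsection{Proof of Corollary~\ref{cor:fixed}}\label{app:fixed}

\begin{proof}
Let $e_0\in(0,1)$ be the prescribed threshold. In both reductions there are rationals $b<a$ such that happy pairs have inner product at least $a$, and all other user-creator pairs have inner product at most $b$. In Lemma~\ref{lem:arc} these are $a=\cos((n-1)\theta)$ and $b=\cos(n\theta)$. In Lemma~\ref{lem:types} they are $a=1-32/Q^2$ and $b=1-34/Q^2$. In either case, take $Q$ large enough that $b>e_0$.

The function $\lambda(t)=2t/(1+t^2)$ is an increasing, $2$-Lipschitz bijection of $[0,1]$. Bisection therefore finds, in polynomial time, a rational $t$ with $e_0/a\leq\lambda(t)<e_0/b$. Replace each user type $u$ and each creator type $c$ by
\[
\left(\lambda(t)\,u,\ \frac{1-t^2}{1+t^2}\right)\qquad\text{and}\qquad(c,0).
\]
These are non-negative rational unit vectors with one more coordinate, and all user-creator inner products are multiplied by $\lambda(t)$. With threshold $e_0$, the happy pairs are the same as before. Stable sets and approximation ratios are thus unchanged, and each retained user contributes at least $e_0K$.
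\end{proof}

\begin{thebibliography}{99}

\bibitem[Akagi and Nakano(2015)]{AkagiNakano}
T.~Akagi and S.~Nakano (2015). On $r$-gatherings on the line. In \emph{Frontiers in Algorithmics}, 25--32.

\bibitem[Arulselvan et~al.(2018)]{Arulselvan}
A.~Arulselvan, \'A.~Cseh, M.~Gro{\ss}, D.~F. Manlove and J.~Matuschke (2018). Matchings with lower quotas: Algorithms and complexity. \emph{Algorithmica} 80:185--208.

\bibitem[Burkard et~al.(1996)]{Burkard}
R.~E. Burkard, B.~Klinz and R.~Rudolf (1996). Perspectives of Monge properties in optimization. \emph{Discrete Applied Mathematics} 70:95--161.

\bibitem[Chen et~al.(2006)]{Chen}
J.~Chen, X.~Huang, I.~A. Kanj and G.~Xia (2006). Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences} 72:1346--1367.

\bibitem[Clark et~al.(1990)]{CCJ}
B.~N. Clark, C.~J. Colbourn and D.~S. Johnson (1990). Unit disk graphs. \emph{Discrete Mathematics} 86:165--177.

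\bibitem[Cornu\'ejols(1988)]{Cornuejols}
G.~Cornu\'ejols (1988). General factors of graphs. \emph{Journal of Combinatorial Theory, Series B} 45:185--198.

\bibitem[Dudycz and Paluch(2017)]{DudyczPaluch}
S.~Dudycz and K.~Paluch (2017). Optimal general matchings. arXiv:1706.07418.

\bibitem[Garey and Johnson(1977)]{GareyJohnson}
M.~R. Garey and D.~S. Johnson (1977). The rectilinear Steiner tree problem is NP-complete. \emph{SIAM Journal on Applied Mathematics} 32:826--834.

\bibitem[Gutin et~al.(2011)]{Gutin}
G.~Gutin, E.~J. Kim, A.~Soleimanfallah, S.~Szeider and A.~Yeo (2011). Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. arXiv:1106.3527.

\bibitem[Huttenlocher et~al.(2024)]{HLLOS}
D.~Huttenlocher, H.~Li, L.~Lyu, A.~Ozdaglar and J.~Siderius (2024). Matching of users and creators in two-sided markets with departures. arXiv:2401.00313.

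\bibitem[Kobayashi(2022)]{Kobayashi}
Y.~Kobayashi (2022). Optimal general factor problem and jump system intersection. arXiv:2209.00779.

\bibitem[McColl(1981)]{McColl}
W.~F. McColl (1981). Planar crossovers. \emph{IEEE Transactions on Computers} C-30:223--225.

\bibitem[Mladenov et~al.(2020)]{Mladenov}
M.~Mladenov, E.~Creager, O.~Ben-Porat, K.~Swersky, R.~Zemel and C.~Boutilier (2020). Optimizing long-term social welfare in recommender systems: A constrained matching approach. In \emph{International Conference on Machine Learning}.

\bibitem[Poljak(1974)]{Poljak}
S.~Poljak (1974). A note on stable sets and colorings of graphs. \emph{Commentationes Mathematicae Universitatis Carolinae} 15:307--309.

\bibitem[Schaefer(1978)]{Schaefer}
T.~J. Schaefer (1978). The complexity of satisfiability problems. In \emph{ACM Symposium on Theory of Computing}, 216--226.

\bibitem[Stewart(1994)]{Stewart}
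I.~A. Stewart (1994). Deciding whether a planar graph has a cubic subgraph is NP-complete. \emph{Discrete Mathematics} 126:349--357.

\bibitem[Tamassia and Tollis(1989)]{TamassiaTollis}
R.~Tamassia and I.~G. Tollis (1989). Planar grid embedding in linear time. \emph{IEEE Transactions on Circuits and Systems} 36:1230--1234.

\bibitem[Valiant(1981)]{Valiant}
L.~G. Valiant (1981). Universality considerations in VLSI circuits. \emph{IEEE Transactions on Computers} C-30:135--140.

\end{thebibliography}

\end{document}
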